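\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand\eps{\varepsilon}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\T{{\mathcal T}}
\def\HH{{\mathcal H}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}

\begin{document}
\title{Optimal Dirichlet Networks for General Costs in the Plane:\\ Finite Trees, Preferred Directions and Spirals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} A compact connected Dirichlet region $\Sigma$ is placed in a bounded planar $C^2$ domain so as to minimize $\int F(x,u,\nabla u)\,dx+\lambda\HH^1(\Sigma)$, where $-\Delta u=f$ and $f$ is bounded. We take $F$ of class $C^1$, with $F$ and $F_x$ of quadratic growth and with Lipschitz derivatives in $(u,\nabla u)$. No convexity or monotonicity is assumed. We prove that every minimizer is a point or a finite tree, of class $C^{1,\sigma}$ away from its endpoints, with triple junctions at $120^\circ$. For $f\ge0$ and integrands with an angular profile at infinity, we find an optimality condition on the direction of the endpoints. For an anisotropic quadratic cost it forces every endpoint to follow a principal axis. Finally, we give analytic uniformly convex integrands $F(\nabla u)$ for which, whenever $0\le f\not\equiv0$ and $\lambda$ is small, every minimizer ends in infinite spirals.

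\section{Introduction}

Let a membrane occupy a planar domain $\Omega$, carry a load $f$, and be clamped along $\partial\Omega$ and along a compact connected set $\Sigma$. Its displacement solves
\begin{equation}\label{state}
\begin{cases}
-\Delta u=f&\hbox{in }\Omega\setminus\Sigma\\
u=0&\hbox{on }\partial\Omega\cup\Sigma.
\end{cases}
\end{equation}
We study the sets that minimize the sum of a penalization $\lambda\HH^1(\Sigma)$ and a cost
$$\F(\Sigma)=\int_\Omega F\big(x,u(x),\nabla u(x)\big)\,dx.$$

Buttazzo and Nayam \cite{BN}, following \cite{BMS}, studied first order conditions for this problem and for its $p$-Laplace version. They assumed the optimal sets to be $C^{1,\alpha}$ and recorded their regularity as an open problem. The regularity theory developed since then concerns the compliance, that is $F=|\nabla u|^2$ (see \cite{BuSa}). For this cost Chambolle, Lamboley, Lemenant and Stepanov \cite{CLLS} proved that minimizers are finite trees, leaving aside regularity up to the vertices. For the $p$-compliance, $C^{1,\alpha}$ regularity at almost every point was obtained in \cite{BL,Bu}. The classification of singular points in \cite{CLLS} rests on a duality with the Mumford--Shah functional, which is lost when the cost is not the energy of \eqref{state}. Costs that are not energies have been treated for a different problem, with volume penalization, in \cite{BMMTV}.

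We address the regularity problem for general costs, for the Laplacian in the plane. Throughout, $\Omega$ is bounded and $C^2$, $f$ is bounded, and $F$ satisfies the quadratic growth and smoothness condition \eqref{F} below. We do not treat $p\ne2$ or higher dimensions.

The first conclusion is that the topology does not depend on the cost. Every minimizer other than a point is a finite tree with $120^\circ$ triple junctions, and its edges are $C^{1,\sigma}$ except possibly at the free ends (Theorem \ref{tree}).

The free ends do depend on the cost. Suppose that $f\ge0$ and that $F$ approaches $|z|^2\phi(\arg z)$ at a power rate for large gradients $z$, with $\phi\in C^3$. Then the direction $\theta$ in which a free end points must approach the critical set of
\begin{equation}\label{W}
W(\theta)=\int_{-\pi/2}^{\pi/2}\phi(\theta+\alpha)\cos2\alpha\,d\alpha
\end{equation}
(Theorem \ref{law}). This condition does not involve $\Omega$, $f$ or $\lambda$. It is void for the compliance. For $F=A\nabla u\cdot\nabla u$, with $A$ symmetric and not a multiple of the identity, it says that every free end has a tangent, and that the tangent is an eigenvector of $A$ (Theorem \ref{axes}).

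The condition persists when the profile $\phi$ rotates slowly with $|z|$. For each $\kappa<1/2$ this gives an analytic, uniformly convex $F(\nabla u)$ for which, when $f\ge0$, every free end winds like $(\log\frac1r)^\kappa$ at distance $r$ from the endpoint (Theorem \ref{spiral}). Optimal sets therefore need not be finite unions of $C^1$ arcs, even with analytic data. The exponent $1/2$ cannot be exceeded for any cost in our class (Theorem \ref{winding}). By contrast, spirals at the crack tips of Mumford--Shah minimizers were excluded in \cite{AM,DFG}. A slowly spiralling interface compatible with the Alt--Caffarelli--Friedman monotonicity formula was constructed in \cite{AK}. Here the spiral is forced by minimality.

We use three known tools: the Dirichlet version \cite{CLLS} of Bonnet's monotonicity formula \cite{Bo}, the $J$-integral of fracture mechanics \cite{Ri}, and the length--area method \cite{Ah}. The main difficulty is that the adjoint state obeys no monotonicity formula. A priori it can outgrow the state at small scales and so pay for infinitely many branches. We rule this out by showing that, whenever the adjoint state dominates, the $J$-integral fixes the product of the two energies.

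\section{Setting of the problem and first variation}

Let $\Omega\subset\R^2$ be bounded, open, connected and of class $C^2$, let $f\in L^\infty(\Omega)$ and $\lambda>0$. We set
$$\A(\Omega)=\big\{\Sigma\subset\overline\Omega\ :\ \Sigma\ne\emptyset\mbox{ compact and connected},\ \HH^1(\Sigma)<+\infty\big\}$$
and consider
\begin{equation}\label{min}
\min\big\{\F(\Sigma)+\lambda\HH^1(\Sigma)\ :\ \Sigma\in\A(\Omega)\big\}.
\end{equation}
The state belongs to $H^1_0(\Omega\setminus\Sigma)$ and is extended by zero. By the maximum principle, all states take values in a fixed interval $[-R_0,R_0]$. We assume that
\begin{equation}\label{F}
\begin{gathered}
F\in C^1\big(\overline\Omega\times[-R_0,R_0]\times\R^2\big),\qquad |F_x(x,u,z)|\le C(1+|z|^2),\\
F_u\mbox{ and }F_z\mbox{ are Lipschitz in }(u,z),\mbox{ uniformly in }x.
\end{gathered}
\end{equation}
In particular $|F|\le C(1+|z|^2)$ and $|F_u|+|F_z|\le C(1+|z|)$. By \v{S}ver\'ak's theorem \cite{Sv}, Hausdorff convergence of compact connected sets implies strong $H^1$ convergence of the states. Together with the theorems of Blaschke and Go\l\k{a}b, this gives a solution of \eqref{min}, as in \cite{BN}.

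We fix a solution $\Sigma$ with more than one point and denote its state by $u$. Constants may depend on the data and on $\Sigma$. We identify $\R^2$ with $\C$: a dot is the scalar product, and juxtaposition is the complex product. The adjoint state $q\in H^1_0(\Omega\setminus\Sigma)$ is defined by
\begin{equation}\label{adj}
\int\nabla q\cdot\nabla v\,dx=\int(F_uv+F_z\cdot\nabla v)\,dx=:\langle \F',v\rangle\qquad\forall v\in H^1_0(\Omega\setminus\Sigma),
\end{equation}
where $F$ and its derivatives are evaluated at $(x,u,\nabla u)$.

We need the first variation in a form that requires no regularity of $\Sigma$. Let $X\in C^\infty_c(\Omega,\R^2)$, let $\Phi_\eps=\mathrm{id}+\eps X$, and let $u^\eps$ be the state of $\Phi_\eps(\Sigma)$ composed with $\Phi_\eps$. Since $\|v\circ\Phi_\eps^{-1}-v\|_2\le C|\eps|\|\nabla v\|_2$, the transported equation gives $\|u^\eps-u\|_{H^1}=O(\eps)$. With $Y_\eps=(D\Phi_\eps)^{-T}$, put
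$$\mathcal L_\eps(v)=\int\big[F(\Phi_\eps,v,Y_\eps\nabla v)-Y_\eps\nabla v\cdot Y_\eps\nabla q\big]\det D\Phi_\eps\,dx+\int f\,q\circ\Phi_\eps^{-1}\,dx.$$
Then $\F(\Phi_\eps(\Sigma))=\mathcal L_\eps(u^\eps)$. By \eqref{adj} and dominated convergence, the differential of $\mathcal L_\eps$ at $u$ tends to zero in $H^{-1}(\Omega\setminus\Sigma)$. Hence $\mathcal L_\eps(u^\eps)=\mathcal L_\eps(u)+o(\eps)$ by \eqref{F}. Differentiating $\mathcal L_\eps(u)$ and the length, we get
\begin{equation}\label{inner}
\lambda\int_\Sigma\dive^\Sigma X\,d\HH^1+\int\Big(\sum_{i,j}S_{ij}\partial_jX_i+R\cdot X\Big)\,dx=0.
\end{equation}
Here $R=F_x-f\nabla q$ and
$$S=(F-\nabla u\cdot\nabla q)\,\mathrm{Id}-\nabla u\otimes F_z+\nabla u\otimes\nabla q+\nabla q\otimes\nabla u.$$
In complex notation, for every vector $y$,
\begin{equation}\label{S}
Sy=\nabla u\,\nabla q\,\bar y+Fy-(F_z\cdot y)\nabla u.
\end{equation}

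We also recall two facts from topology. A point $x$ of a continuum $E$ is a \emph{noncut point} if $E\setminus\{x\}$ is connected. Continua of finite length are locally connected.

\begin{thm}\label{top}
Let $E$ be a metric continuum with more than one point.
\begin{itemize}
\item[(i)] {\rm\cite[Lemma 6.1]{BuSt}} If $E$ is locally connected, every noncut point lies in connected, relatively open sets $D$ of arbitrarily small diameter such that $E\setminus D$ is connected.
\item[(ii)] {\rm\cite[Theorem 9.28]{Na}} If $E$ has finitely many noncut points, it is homeomorphic to a finite tree.
\end{itemize}
\end{thm}

\section{Case of a general cost: the tree}

Put $K=\Sigma\cup(\R^2\setminus\Omega)$. We take $r_0\le1$ so small that $4r_0<\diam\Sigma$ and that every point outside $\Omega$ lies in a closed disc of radius $r_0$ disjoint from $\Omega$. All radii below are at most $r_0$. Every circle centred on $K$ then meets $K$. For $v\in H^1_0(\Omega\setminus\Sigma)$, $x\in K$ and a.e.\ $\rho$, Wirtinger's inequality gives
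\begin{equation}\label{wirt}
\int_{\partial B_\rho(x)}v^2\,d\HH^1\le4\rho^2\int_{\partial B_\rho(x)}|\partial_\tau v|^2\,d\HH^1.
\end{equation}
We write
$$N_v(x,r)=\Big(\frac1r\int_{B_r(x)}|\nabla v|^2\Big)^{1/2},$$
and omit the centre when it is clear.

\step{Monotonicity and its equality case}
Let $x\in\Sigma$ and let $h$ be the harmonic replacement of $v$ in $B_r(x)\setminus K$. For every Lipschitz $\eta$ supported in $B_r(x)$,
\begin{equation}\label{cacc}
\int\eta|\nabla h|^2=-\int h\nabla h\cdot\nabla\eta.
\end{equation}
With \eqref{wirt}, this gives for a.e.\ $\rho<r$
\begin{equation}\label{mono}
\int_{B_\rho}|\nabla h|^2=\int_{\partial B_\rho}h\,\partial_\rho h\le\int_{\partial B_\rho}\Big(\frac{h^2}{4\rho}+\rho(\partial_\rho h)^2\Big)\le\rho\int_{\partial B_\rho}|\nabla h|^2.
\end{equation}
Thus $N_h$ is nondecreasing in the radius, and $N_h(r)\le N_v(r)$. The extremal functions are
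$$U_\theta(\rho e^{i\varphi})=\sqrt{\frac{2\rho}\pi}\,\cos\frac{\varphi-\theta}2,\qquad|\varphi-\theta|\le\pi.$$
They vanish exactly on the half-line $L_\theta=-e^{i\theta}[0,\infty)$. We claim the following rigidity property.

\begin{itemize}
\item[(R)] Let $h_j$ be multiples of harmonic replacements, rescaled to $B_1$, and let $K_j$ be the rescaled copies of $K$. Suppose $N_{h_j}(1)\le1$ and $N_{h_j}(1/2)\to1$. Then, along a subsequence, $h_j\to\pm U_\theta$ strongly in $H^1_{loc}(B_1)$ and $K_j\to L_\theta$ locally in $B_1$ in the Hausdorff sense, for some $\theta$.
\end{itemize}

The monotonicity holds about every point of $K_j$, and $|\nabla h_j|^2$ is subharmonic off $K_j$. So $\int_{B_\rho(y)}|\nabla h_j|^2\le C\rho$ locally uniformly in $B_1$, and the $h_j$ are bounded in $C^{0,1/2}_{loc}$ by Morrey's lemma. Along a subsequence, $K_j\to K_\infty$ and $h_j\to h$ locally uniformly and weakly in $H^1$. The limit vanishes on $K_\infty$, which meets every circle about $0$, and is harmonic elsewhere. Testing with $\eta(h\mp\eps)^\pm$ shows that $h$ satisfies \eqref{cacc}. The right side of \eqref{cacc} passes to the limit, so the convergence is strong in $H^1_{loc}$.

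It follows that $N_h=1$ on $[1/2,1)$, so equality holds in \eqref{mono} for these radii. On the annulus $B_1\setminus B_{1/2}$ the function $h$ is then $1/2$-homogeneous and extremal in \eqref{wirt}. Up to sign it equals some $U_\theta$ there. Let $V$ be the component of $\{h>0\}$ containing the slit annulus. Both $h^2$ and $U_\theta^2=(|y|+y\cdot e^{i\theta})/\pi$ are real analytic in $V$, so $h=U_\theta$ in $V$. Thus $V$ is open and closed in $B_1\setminus L_\theta$, and $h=U_\theta$ in $B_1$. Finally $K_\infty\cap B_1$ is contained in $L_\theta$ and meets every circle. This proves (R).

Call $B_r(x)$ \emph{tip-like} if $K\cap\overline B_{r/2}(x)$ lies within distance $r/100$ of a half-line issuing from $x$. In that case $\overline B_{r/4}(x)\subset\Omega$, since otherwise $K\cap\overline B_{r/2}(x)$ would contain a disc of radius $r/8$. By (R) there is $\delta\in(0,1/4]$ such that
\begin{equation}\label{gain}
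N_h(r/2)\le(1-\delta)N_h(r)\qquad\mbox{if $B_r(x)$ is not tip-like.}
\end{equation}

\step{A product of two energies}
Set $a(x,r)=N_u(x,r)+\sqrt r$. Let $h_u,h_q$ be the harmonic replacements of $u,q$ in $B_r(x)$. Testing the equations with $u-h_u$ and $q-h_q$ gives
\begin{equation}\label{repl}
N_{u-h_u}(r)\le Cr^{3/2},\qquad N_{q-h_q}(r)\le Ca(r).
\end{equation}
After decreasing $r_0$, we obtain with some $C_1\ge1$
\begin{equation}\label{steps}
a(r/2)\le N_{h_u}(r/2)+\tfrac34\sqrt r,\qquad N_q(r/2)\le N_{h_q}(r/2)+C_1a(r).
\end{equation}
Define
$$b=N_q+\frac{C_1}\delta\,a,\qquad P=ab.$$
Note that $P(x,r)\ge r$. If $B_\rho(y)\subset B_r(x)$, then $a(y,\rho)\le\sqrt{r/\rho}\,a(x,r)$, and the same holds for $b$. By \eqref{steps} we always have
\begin{equation}\label{always}
a(r/2)\le a(r),\qquad b(r/2)\le b(r)+C_1a(r).
\end{equation}
If $B_r(x)$ is not tip-like, \eqref{gain} improves this to $a(r/2)\le(1-\delta)a(r)$ and $b(r/2)\le b(r)$. Hence
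\begin{equation}\label{dec}
P(x,r/2)\le(1-\delta)P(x,r)\qquad\mbox{if $B_r(x)$ is not tip-like.}
\end{equation}

\step{Local modifications}
We claim that, for $x\in\Sigma$ and every $\Sigma'\in\A(\Omega)$ that agrees with $\Sigma$ outside $\overline B_{r/2}(x)$,
\begin{equation}\label{almost}
\HH^1(\Sigma)\le\HH^1(\Sigma')+Cr\,P(x,r).
\end{equation}
Let $u'$ be the state of $\Sigma'$. Let $\eta\in C_c^\infty(B_r(x))$ equal $1$ near $\overline B_{r/2}(x)$, with $0\le\eta\le1$ and $|\nabla\eta|\le C/r$. Multiplication by $1-\eta$ maps both $H^1_0(\Omega\setminus\Sigma)$ and $H^1_0(\Omega\setminus\Sigma')$ into their intersection. Put $v=u'-u$ and $v_0=v+\eta u\in H^1_0(\Omega\setminus\Sigma')$. The functions $u,q,v_0$ satisfy \eqref{wirt} for $r/2<\rho<r$, and so they satisfy the Poincar\'e inequality on $B_r(x)$ with constant $Cr$. The two state equations give
$$\int\nabla v\cdot\nabla v_0=\int\big(f\eta v_0-\nabla u\cdot\nabla(\eta v_0)\big)\le C\sqrt r\,a\,\|\nabla v_0\|_2.$$
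Since $\|\nabla(\eta u)\|_2\le C\sqrt r\,a$, we obtain $\|v\|_{H^1(\Omega)}+r^{-1}\|v\|_{L^2(B_r)}\le C\sqrt r\,a$. By \eqref{F},
$$\F(\Sigma')-\F(\Sigma)=\langle\F',v\rangle+O(ra^2)=\langle\F',(1-\eta)v\rangle+O(ra^2).$$
Moreover $\int\nabla v\cdot\nabla((1-\eta)q)=0$. Subtracting this from \eqref{adj} yields
$$\langle\F',(1-\eta)v\rangle=\int\nabla\eta\cdot(q\nabla v-v\nabla q)=O(raN_q).$$
The minimality of $\Sigma$ now gives \eqref{almost}.

Suppose $B_r(x)$ is tip-like. Replace $\Sigma\cap B_{r/4}(x)$ by the arc of $\partial B_{r/4}(x)$ lying within $r/100$ of the half-line. The new set is connected, because every component of $\Sigma\setminus B_{r/4}(x)$ reaches the circle. It is shorter by at least $r/8$. So \eqref{almost} gives $P(x,r)\ge\eps_0$, for a fixed $\eps_0>0$. Iterating \eqref{dec}, with $2^{-2\sigma}=1-\delta$, we conclude that
\begin{equation}\label{epsreg}
P(x,r)<\eps_0\quad\Longrightarrow\quad P(x,\rho)\le C(\rho/r)^{2\sigma}\quad\mbox{for all }\rho\le r.
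\end{equation}
The set
$$\T=\{x\in\Sigma\ :\ P(x,r)\ge\eps_0\mbox{ for all }r\le r_0\}$$
is compact, and $P(x,\rho)\le C\rho^{2\sigma}$ locally uniformly on $\Sigma\setminus\T$. No disc centred on $\partial\Omega$ is tip-like, so $\T\subset\Omega$.

\step{Blow-up at a point of $\T$}
Let $0\in\T$ and $r_j=2^{-j}r_0$. Write $a_j,b_j,P_j$ for the values at $(0,r_j)$, and put $\Sigma_j=\Sigma/r_j$.

Consider first any subsequence along which $a_{j+1}/a_j\to1$. By \eqref{steps}, $\sqrt{r_j}=o(a_j)$ and $N_{h_u}(r_j/2)/a_j\to1$. By (R) and \eqref{repl}, along a further subsequence,
\begin{equation}\label{blow}
u_j:=\frac{u(r_j\,\cdot)}{a_j\sqrt{r_j}}\to\pm U_\theta\quad\mbox{in }H^1_{loc}(B_1),\qquad\Sigma_j\to L_\theta.
\end{equation}
Fix $\rho\le1/16$, and let $y\in\Sigma$ with $r_j/8\le|y|\le3r_j/4$. Since $\nabla U_\theta$ is bounded away from the origin, $a(y,\rho r_j)\le(C\sqrt\rho+o(1))a_j$. Iterating \eqref{always} from the radius $r_j/4$ gives $b(y,\rho r_j)\le C|\log\rho|\,b_j$. Thus, uniformly in $y$,
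\begin{equation}\label{off}
P(y,\rho r_j)\le\big(C\sqrt\rho\,|\log\rho|+o(1)\big)P_j.
\end{equation}

Let $\mathcal R=\{1/4\le|y|\le1/2\}$. Cover $L_\theta\cap\mathcal R$ by $n$ open discs of small radius $\rho$ centred on it, with $2n\rho\le1/4+4\rho$. For large $j$ we may move the centres onto $\Sigma_j$, and the discs then cover $\Sigma_j\cap\mathcal R$. In one disc at a time, replace $\Sigma_j$ by the diameter parallel to $L_\theta$ and two boundary arcs of length $o(1)$. By \eqref{almost} and \eqref{off}, the length of $\Sigma_j$ in that disc is at most $2\rho+(C\rho^{3/2}|\log\rho|+o(1))P_j$. We sum, recall that $P_j\ge\eps_0$, and let $\rho\to0$ after $j\to\infty$. This gives
$$\HH^1(\Sigma_j\cap\mathcal R)\le\tfrac14+o(P_j).$$
Let $\tau$ be the unit tangent to $\Sigma_j$, let $\nu=y/|y|$, and let $n_j(\rho)\ge1$ be the cardinality of $\Sigma_j\cap\partial B_\rho$. The coarea formula turns the last estimate into
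\begin{equation}\label{mult}
\int_{1/4}^{1/2}(n_j(\rho)-1)\,d\rho+\int_{\Sigma_j\cap\mathcal R}(1-|\tau\cdot\nu|)\,d\HH^1=o(P_j).
\end{equation}

\step{The $J$-integral fixes the product}
We claim that, along any subsequence,
\begin{equation}\label{pin}
\frac{b_j}{a_j}\to\infty\quad\mbox{and}\quad\liminf\frac{P_{j+1}}{P_j}\ge1\qquad\Longrightarrow\qquad P_j\to\lambda.
\end{equation}
By \eqref{always}, the hypotheses force $a_{j+1}/a_j\to1$ and $b_{j+1}/b_j\to1$. After passing to a further subsequence, we have \eqref{blow} and \eqref{mult}. By \eqref{repl} and \eqref{steps}, property (R) also applies to $h_q$. So $q_j:=q(r_j\,\cdot)/(b_j\sqrt{r_j})\to\pm U_\theta$ in $H^1_{loc}(B_1)$. The angle $\theta$ is the same, since it is determined by the limit of $\Sigma_j$.

Use \eqref{inner} with $X=\eta(|x|/r_j)e^{i\theta}$, where $\eta=1$ on $[0,1/4]$ and $\eta=0$ on $[1/2,\infty)$. On $\Sigma_j\cap\mathcal R$ we have $\nu\to-e^{i\theta}$ uniformly. By \eqref{mult}, the length term is
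$$\lambda\int_{\Sigma_j}\eta'(|y|)(\tau\cdot\nu)(\tau\cdot e^{i\theta})\,d\HH^1=\lambda+o(P_j).$$
Since $(\nabla U_\theta)^2\bar\nu=e^{i\theta}/(2\pi|y|)$, the first term of \eqref{S} contributes
$$P_j\int\eta'(|y|)\,e^{i\theta}\cdot(\nabla u_j\nabla q_j\bar\nu)\,dy=\pm P_j+o(P_j).$$
The other terms of \eqref{S} contribute $O(a_j^2)=o(P_j)$. Finally
\begin{equation}\label{Rsmall}
\int_{B_r}|R|\,dx\le CrP(0,r).
\end{equation}
Hence $\lambda\pm P_j=o(P_j)$, which proves \eqref{pin}.

We deduce that, along the full sequence,
\begin{equation}\label{tip}
\eps_0\le P_j\le C\qquad\mbox{and}\qquad a_{j+1}/a_j\to1.
\end{equation}
By \eqref{always}, $a_j$ is nonincreasing and $P_{j+1}\le P_j+C_1a_j^2$. If $P_j$ were unbounded, some subsequence would satisfy $P_{j+1}\ge P_j\to\infty$, contrary to \eqref{pin}. This proves the first assertion.

The second assertion is clear if $\lim a_j>0$. If $a_j\to0$, then $b_j/a_j\ge\eps_0/a_j^2\to\infty$. Given $\eps>0$, \eqref{pin} provides $\delta'>0$ such that, for all large $j$,
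$$|P_j-\lambda|\ge\eps\quad\Longrightarrow\quad P_{j+1}\le(1-\delta')P_j.$$
If $P_j\le\lambda-\eps$ for one large $j$, then $P_j\to0$, which is impossible. Since $P_{j+1}\le P_j+o(1)$, we also have $\limsup P_j\le\lambda+\eps$. Thus $P_j\to\lambda$. As $b_{j+1}\le(1+o(1))b_j$, it follows that $a_{j+1}/a_j\to1$.

\step{The tree}
By \eqref{tip}, the estimates \eqref{off} and \eqref{mult} hold along the full sequence, with $P_j$ bounded. Fixing $\rho$ small in \eqref{off} and using \eqref{epsreg}, we find $c>0$ such that
\begin{equation}\label{near}
P(y,\rho)\le C(\rho/|y|)^{2\sigma}\qquad\mbox{for }y\in\Sigma,\quad0<|y|<c,\quad\rho\le c|y|.
\end{equation}
So the points of $\T$ are isolated, and $\T$ is finite.

Every noncut point belongs to $\T$. Otherwise we could remove a set $D$ given by Theorem \ref{top}(i), and \eqref{almost} would give $\diam D\le\HH^1(D)\le C(\diam D)^{1+2\sigma}$, which fails for small $D$. By Theorem \ref{top}(ii), $\Sigma$ is a finite tree, and its endpoints lie in $\T$. Conversely, by \eqref{mult}, a point of $\T$ is the centre of arbitrarily small circles that meet $\Sigma$ only once. So $\T$ is exactly the set of endpoints.

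Let $\Gamma$ parametrize an edge by arclength. Replace the subarc $\Gamma([l,l+\rho])$ by its chord, projected onto $\overline\Omega$. The projection multiplies lengths by at most $1+C\rho$. If $\mathbf e$ is the direction of the chord, \eqref{almost} gives
$$\int_l^{l+\rho}|\Gamma'-\mathbf e|^2=2\big(\rho-|\Gamma(l+\rho)-\Gamma(l)|\big)\le C\rho\,P(\Gamma(l),4\rho).$$
By Campanato's criterion, $\Gamma$ is $C^{1,\sigma}$ away from $\T$, up to the branching points.

Suppose two edges met at an angle smaller than $120^\circ$. Replacing their initial arcs of length $\rho$ by the (projected) shortest network joining the three extremities would save a fixed fraction of $\rho$. This contradicts \eqref{almost}. So exactly three edges meet at each branching point, at $120^\circ$. Their directions do not fit in a half-plane, so the point lies in $\Omega$.

Near an endpoint $0$, \eqref{near} bounds the $C^{0,\sigma}$ seminorm of $\Gamma'$ by $C|y|^{-\sigma}$ on arcs of length $c|y|$ through $y$. By \eqref{blow}, such an arc lies within $o(|y|)$ of a half-line from $0$. The angle between the tangent line and the radial line therefore tends to zero, and $\Sigma$ is a polar graph near $0$. This completes the proof of our first theorem.

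\begin{thm}\label{tree}
Let $\Omega\subset\R^2$ be a bounded $C^2$ domain, let $f\in L^\infty(\Omega)$, and let $F$ satisfy \eqref{F}. Every solution $\Sigma$ of \eqref{min} with more than one point is a finite tree whose endpoints and branching points lie in $\Omega$. For some $\sigma>0$, its closed edges are locally $C^{1,\sigma}$ away from the endpoints of the tree. At each branching point three edges meet at $120^\circ$. Near an endpoint $x_0$,
\begin{equation}\label{polar}
\Sigma\cap B_{\bar r}(x_0)=\{x_0\}\cup\big\{x_0-re^{i\theta(r)}\ :\ 0<r<\bar r\big\},\qquad\lim_{r\to0}r\theta'(r)=0,
\end{equation}
and the derivative of $\Theta(s):=\theta(e^s)$ is bounded in $C^{0,\sigma}$.
\end{thm}

\section{Case of a general cost: the endpoints}\label{conf}

We fix an endpoint $x_0=0$ and ask how fast $\theta$ can vary. The sign $\asymp$ means equality up to factors bounded above and below.

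\step{Conformal coordinates}
The logarithm maps $B_{\bar r}\setminus\Sigma$ onto
$$\Pi=\{s+i\varphi\ :\ s<\log\bar r,\ |\varphi-\Theta(s)|<\pi\}.$$
Let $I=(-\pi/2,\pi/2)$. Let $\zeta$ map the half-strip $\{\omega=t+i\alpha:t<0,\ \alpha\in I\}$ conformally onto $\Pi$, matching the corners and the ends at $-\infty$. We write
$$\zeta(\omega)=2\omega+k(\omega),\qquad k=\xi+i\chi.$$
As a function on $\Pi$, $\alpha$ is bounded and harmonic, with values $\pm\pi/2$ on the two sides. Far to the left, translates of $\Pi$ converge to a straight strip, with uniform $C^{1,\sigma}$ bounds. Boundary Schauder estimates and uniqueness of the bounded solution in the strip give $\nabla\alpha\to(0,1/2)$ uniformly. So $k$ is $C^1$ up to the sides, and $k'\to0$ uniformly as $t\to-\infty$. From now on $t\le t_0$, with $t_0$ fixed and sufficiently negative.

Let $\xi_0(t),\chi_0(t)$ be the averages of $\xi,\chi$ over $I$, and put
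$$\beta(t)^2=\int_I|k'|^2\,d\alpha,\qquad r(t)=e^{2t+\xi_0(t)}.$$
Then $\beta\to0$ and $\xi_0=o(|t|)$. Also
\begin{equation}\label{osc}
|\xi-\xi_0|+|\chi-\chi_0|\le C\beta,\qquad\chi(t,\pi/2)=\Theta\big(2t+\xi(t,\pi/2)\big).
\end{equation}
In particular $\theta(r(t))=\chi_0(t)+o(1)$.

The curves $\zeta(\{t\}\times I)$ sweep out area at the rate $\int_I|2+k'|^2d\alpha=4\pi+4\pi\xi_0'+\beta^2$. On the other hand, the vertical sections of $\Pi$ have length $2\pi$, and each curve lies within $C\beta$ of the section $s=2t+\xi_0$. Let $E_0(t)$ be the signed area between the curve and this section. Comparing the two ways of computing the area gives
\begin{equation}\label{area}
2\pi\xi_0'=E_0'-\beta^2,\qquad|E_0|\le C\beta.
\end{equation}

Set $w=e^\omega$ and $g(w)=e^{\zeta(\omega)}$. Then $g$ maps a half-disc onto the slit disc, and $g'=(2+k')we^k$ is bounded near $0$. The odd reflection of $u\circ g$ has bounded Laplacian near $0$. So its gradient is $c_0+O(|w|^{1/2})$, with $c_0$ real. If $c_0$ were zero, $a(0,r)$ would decay like a power of $r$, contrary to \eqref{tip}. Thus $c_0\ne0$, and $c_0>0$ when $f\ge0$. We obtain
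\begin{equation}\label{gradu}
\nabla u=\frac{c_0\big(1+O(e^{t/2})\big)}{\overline{g'}},\qquad a(r(t))^2\asymp N_u(r(t))^2\asymp e^{-\xi_0(t)}.
\end{equation}

\step{The adjoint state on the strip}
The function $\hat q=q\circ g/c_0$ solves $-\Delta\hat q=G_0-\dive G$ in the half-disc, where
$$G=\overline{g'}F_z/c_0,\qquad G_0=|g'|^2F_u/c_0.$$
Both are bounded, by \eqref{gradu}. Write $\hat q=e^tQ$ and $G=e^{i\alpha}(G_1+iG_2)$. Then $\nabla\hat q=e^{i\alpha}(Q+Q_t+iQ_\alpha)$, the function $Q$ vanishes on the sides, and
\begin{equation}\label{weak}
\iint\big[(Q+Q_t)(v_t-v)+Q_\alpha v_\alpha\big]=\iint\big[G_1(v_t-v)+G_2v_\alpha+e^tG_0v\big]
\end{equation}
for test functions $v$ vanishing on the sides. Integrals and norms on the strip are taken with respect to $dt\,d\alpha$. Let $Z_T=(T-2,T+2)\times I$. By \eqref{tip} and \eqref{gradu}, $N_q/N_u\le Ce^{\xi_0}$. Hence $\|Q\|_{H^1(Z_T)}\le e^{o(|T|)}$.

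Split $Q=m(t)\cos\alpha+Q^\perp$, with $Q^\perp$ orthogonal to $\cos\alpha$ on $I$, and put
$$M=\frac\pi2(m'+2m)-\int_IG_1\cos\alpha\,d\alpha,\qquad D(t)=\|G(t,\cdot)\|_{L^2(I)}+e^t.$$
Taking $v=\eta(t)\cos\alpha$ in \eqref{weak} gives
\begin{equation}\label{M}
M'=\int_I\re\big(Ge^{-2i\alpha}\big)\,d\alpha+O(e^t).
\end{equation}
Hence $y=M-\pi m$ satisfies $y'+2y=O(D)$. By the growth bound on $Q$,
$$|y(t)|\le C\int_{-\infty}^te^{2(t'-t)}D(t')\,dt',\qquad|m'|\le C(|y|+D).$$
Next take $v=e^{-|t-T|}Q^\perp$ in \eqref{weak}, cut off on $(t_0-1,t_0)$. The growth bound makes this admissible. Away from the cut-off, the left side is at least
$$\iint e^{-|t-T|}\Big(\tfrac12(Q^\perp_t)^2+(Q^\perp_\alpha)^2-\tfrac52(Q^\perp)^2\Big).$$
This is coercive, because $\int_I(Q^\perp_\alpha)^2\ge4\int_I(Q^\perp)^2$. Combining the two estimates, we get for $T\le t_0-3$
\begin{equation}\label{lin}
\|m'\|^2_{L^2(Z_T)}+\|Q^\perp\|^2_{H^1(Z_T)}\le C\int_{-\infty}^{t_0}e^{-|t-T|}D(t)^2\,dt+Ce^T.
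\end{equation}
The last term accounts for the cut-off. Its constant depends only on bounds for the data and for the $H^1$ norm of $Q$ on $(t_0-1,t_0)\times I$.

Since $D$ is bounded, so are $m'$, $M-\pi m$ and $\|Q^\perp\|_{H^1(Z_T)}$. Therefore $1+N_q/N_u\asymp1+|m(t)|$ at the radius $r(t)$. As $P\asymp1$, \eqref{gradu} gives
\begin{equation}\label{balance}
1+|M|\asymp1+|m|\asymp e^{\xi_0}.
\end{equation}

By \eqref{M}, $|M|\le C|t|$, and so $\xi_0\le\log|t|+C$. Then \eqref{area} gives $\int_t^{t_0}\beta^2\le2\pi\log|t|+C$. Since $|\chi_0'|\le\beta/\sqrt\pi$, the Cauchy--Schwarz inequality yields
$$|\chi_0(t)|\le C+\big(|t|(2\log|t|+C)\big)^{1/2}.$$
As $2|t|\sim\log(1/r(t))$, we arrive at the following bound.

\begin{thm}\label{winding}
Under the assumptions of Theorem \ref{tree}, at every endpoint,
$$\limsup_{r\to0}\frac{|\theta(r)|}{\sqrt{\log\frac1r\ \log\log\frac1r}}\le1.$$
\end{thm}

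\section{Case of a cost with an angular profile}

\begin{dfn}\label{prof}
Let $\phi\in C^3(\R)$ be $2\pi$-periodic. Let $\psi\in C^2([0,\infty))$ satisfy $|\psi'|+|\psi''|\le\mu$, for some bounded nonincreasing $\mu\in L^2(0,\infty)$. Put
$$H(z)=|z|^2\phi\big(\arg z-\psi(\log|z|)\big),\qquad|z|\ge1.$$
We say that $F$ has the profile $(\phi,\psi)$ at $x_0$ if, for some $\kappa_0\in(0,1]$, all $x,u$ and all $|z|\ge1$,
$$\frac{|F(x,u,z)-H(z)|}{|z|^2}+\frac{|F_z(x,u,z)-\nabla H(z)|}{|z|}\le C\Big(|x-x_0|+|u|+\frac1{|z|}\Big)^{\kappa_0}.$$
\end{dfn}

Asymptotically homogeneous integrands correspond to $\psi=0$. We now assume that $f\ge0$ and that $F$ has the profile $(\phi,\psi)$ at the endpoint $0$. We keep the notation of Section \ref{conf}, define $W$ by \eqref{W}, and put
\begin{gather*}
\ell(t)=\log\frac{c_0}2-t-\xi_0(t),\qquad\vartheta(t)=\chi_0(t)-\psi(\ell(t)),\\
\varrho(t)=\mu(|t|/2)+e^{\kappa_0t/4},\qquad\gamma=\beta+\varrho,\qquad\gamma_*(T)^2=\int_{-\infty}^{t_0}e^{-|t-T|}\gamma(t)^2\,dt.
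\end{gather*}
Then $\varrho\in L^2(-\infty,t_0)$, $|\vartheta'|\le C\gamma$ and $e^T\le C\gamma_*(T)^2$. Both $\gamma$ and $\gamma_*$ tend to zero at $-\infty$.

By \eqref{gradu}, the error in Definition \ref{prof} is $O(\varrho^2)$ along the solution. Moreover $\log|\nabla u|=\ell+O(|k'|+\gamma)$, and
$$\arg\nabla u-\psi(\log|\nabla u|)=\alpha+\vartheta+d,\qquad d=\chi-\chi_0+\tfrac12\chi_t+O(|k'|^2+\gamma^2).$$
In particular $\int_Id^2\,d\alpha\le C\gamma^2$. Since $\nabla H(z)=z\,(2\phi+(i-\psi')\phi')$, we get
\begin{equation}\label{G}
G=2\phi(\alpha+\vartheta+d)+\big(i-\psi'(\ell)\big)\phi'(\alpha+\vartheta+d)+O(|k'|^2+\gamma^2).
\end{equation}

\step{A cancellation in the adjoint equation}
Insert \eqref{G} in \eqref{M} and expand in $d$. With $B(\alpha,\vartheta)=\sin2\alpha\,\phi'(\alpha+\vartheta)$, the result is
$$M'=-\psi'(\ell)W'(\vartheta)+\int_I\partial_\alpha\big(\sin2\alpha\,\phi(\alpha+\vartheta)\big)\,d\alpha+\int_IB_\alpha\big(\chi-\chi_0+\tfrac12\chi_t\big)\,d\alpha+O(\gamma^2).$$
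The first integral vanishes. For the second we use $B(\pm\pi/2,\vartheta)=0$, the Cauchy--Riemann equation $\chi_\alpha=\xi_t$, and \eqref{area}. It equals
$$-\int_IB\,(\xi-\xi_0)_t\,d\alpha-\frac{E_0'-\beta^2}{2\pi}\int_IB\,d\alpha+\frac12\int_IB_\alpha(\chi-\chi_0)_t\,d\alpha.$$
The three quantities differentiated in $t$ are $O(\beta)$, and the $t$-derivatives of their coefficients are $O(\gamma)$. So this expression is a total derivative up to an error $O(\gamma^2)$. For some function $E$ with $|E|\le C\beta$, we have
\begin{equation}\label{cancel}
(M-E)'=-\psi'(\ell)W'(\vartheta)+O(\gamma^2).
\end{equation}

\step{The transverse force}
Fix $T$ very negative. We write $\xi_*,\chi_*,\vartheta_*,\gamma_*$ for the values of $\xi_0,\chi_0,\vartheta,\gamma_*$ at $T$, and put $\phi_*(\alpha)=\phi(\alpha+\vartheta_*)$. Consider
$$G_*=2\phi_*+i\phi_*',\qquad\hat q_*=\phi_*(\alpha)\re w,\qquad\nabla\hat q_*=\phi_*+i\phi_*'\cos\alpha\,e^{i\alpha}.$$
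The field $\nabla\hat q_*-G_*=i\nabla(\phi_*\im w)$ is divergence free. So $\hat q-\hat q_*$ solves the same equation as $\hat q$, with $G-G_*$ in place of $G$. By \eqref{G},
$$\|G(t,\cdot)-G_*\|_{L^2(I)}\le C\gamma(t)+C\Big|\int_T^t\gamma\Big|.$$
By Young's convolution inequality, $\int e^{-|t-T|}|\int_T^t\gamma|^2\,dt\le C\gamma_*^2$. We apply \eqref{lin} to $\hat q-\hat q_*$ and obtain a real number $m_*=m(T)+O(1)$ such that
\begin{equation}\label{close}
\|\nabla\hat q-\nabla\hat q_*-m_*\|_{L^2(Z_T)}\le C\gamma_*.
\end{equation}
The functions $k-\xi_*-i\chi_*$, $k'$, $d$ and $G-G_*$ are uniformly bounded on $Z_T$, and they are $O(\gamma_*)$ in $L^2(Z_T)$.

At the point $x=g(w)$ we have $g'=\zeta'x/w$. So \eqref{S} and \eqref{gradu} give
$$Sx=c_0^2e^{-\xi+i\chi}\bigg[\frac{\nabla\hat q-G/2}{\overline{\zeta'}^{\,2}}+\frac{\phi(\alpha+\vartheta+d)-\overline G/2}{|\zeta'|^2}\,e^{2i\alpha}+O\big(\varrho^2(1+|\nabla\hat q|)\big)\bigg].$$
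By \eqref{balance}, $(1+|m_*|)e^{-\xi_*}\le C$. Substituting \eqref{close}, we find
\begin{equation}\label{stress}
Sx=\frac{c_0^2}4e^{-\xi_*+i\chi_*}\big(m_*+i\phi_*'(\alpha)e^{2i\alpha}\big)+O(\gamma_*)\qquad\mbox{in }L^2(Z_T).
\end{equation}

Now use \eqref{inner} with $X$ equal to a radial function times a constant vector. By \eqref{polar}, \eqref{Rsmall} and \eqref{tip}, for a.e.\ $s$,
\begin{equation}\label{J}
\lambda e^{i(\Theta(s)+\arctan\Theta'(s))}=\int_{\Theta(s)-\pi}^{\Theta(s)+\pi}Sx\,d\varphi+O(e^s),\qquad x=e^{s+i\varphi}.
\end{equation}
Let $s$ range over $I_*=(2T+\xi_*,\,2T+\xi_*+1)$. The corresponding circles lie in the image of $Z_T$. Along each of them $\alpha$ runs through $I$, with $d\varphi=(2+O(|k'|))\,d\alpha$. Insert \eqref{stress} in \eqref{J}, multiply by $e^{-i\chi_*}/\lambda$, and take imaginary parts. The term containing $m_*$ disappears, and we are left with
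$$\sin\big(\Theta-\chi_*+\arctan\Theta'\big)=n_*+O(\gamma_*)\quad\mbox{in }L^2(I_*),\qquad n_*:=\frac{c_0^2}{2\lambda}e^{-\xi_*}W'(\vartheta_*).$$
The argument of the sine tends to zero uniformly as $T\to-\infty$, so $n_*\to0$. By \eqref{osc}, $\Theta-\chi_*=O(\gamma_*)$ in $L^2(I_*)$. Hence
$$\Theta'=\tan(\arcsin n_*)+O(\gamma_*)\qquad\mbox{in }L^2(I_*).$$
Integrate this against a translate of a fixed bump function, supported in $I_*$. After an integration by parts, the left side is $O(\gamma_*)$. Thus $|n_*|\le C\gamma_*$, that is,
\begin{equation}\label{force}
|W'(\vartheta(T))|\le Ce^{\xi_0(T)}\gamma_*(T).
\end{equation}

\step{Conclusion}
By \eqref{area}, $\xi_0-E_0/2\pi$ is nonincreasing in $t$. So $\xi_0$ has a limit in $(-\infty,+\infty]$ as $t\to-\infty$. Suppose the limit is $+\infty$. Fix $\Lambda\ge1$, let $t_2\to-\infty$, and choose $t_1<t_2$ with $\xi_0(t_1)=\xi_0(t_2)+\Lambda$. By \eqref{area},
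$$\xi_0\le\xi_0(t_1)+o(1)\quad\mbox{on }[t_1,t_2],\qquad\int_{t_1}^{t_2}(\gamma^2+\gamma_*^2)\,dt\le C\Lambda.$$
Integrating \eqref{cancel}, and using \eqref{force} and $|\psi'(\ell)|\le\varrho$, we get
$$|M(t_1)-M(t_2)|\le C\Lambda+Ce^{\xi_0(t_1)}\sqrt\Lambda\,\|\varrho\|_{L^2(-\infty,t_2)}=o\big(e^{\xi_0(t_1)}\big).$$
But \eqref{balance} gives $|M(t_1)|-|M(t_2)|\ge(C^{-1}-Ce^{-\Lambda})e^{\xi_0(t_1)}-1$. For large $\Lambda$ this is a contradiction.

Therefore $\xi_0$ is bounded, and \eqref{force} gives $W'(\vartheta(t))\to0$. Since $\ell(t)=\frac12\log\frac1{r(t)}+O(1)$ and $\psi'\to0$,
$$\vartheta(t)=\theta(r(t))-\psi\Big(\frac12\log\frac1{r(t)}\Big)+o(1).$$
Suppose finally that the zero set of $W'$ contains no interval. If the continuous function $\vartheta$ had no finite limit, it would take some noncritical value of $W$, modulo $2\pi$, along a sequence $t\to-\infty$. This is impossible. We have thus obtained the optimality condition at the endpoints.

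\begin{thm}\label{law}
In addition to the assumptions of Theorem \ref{tree}, let $f\ge0$, and let $F$ have the profile $(\phi,\psi)$ at an endpoint $x_0$ of $\Sigma$. Then, with $W$ as in \eqref{W} and $\theta$ as in \eqref{polar},
$$\lim_{r\to0}W'\Big(\theta(r)-\psi\big(\tfrac12\log\tfrac1r\big)\Big)=0.$$
If $W$ is not constant on any interval, then $\theta(r)-\psi(\frac12\log\frac1r)$ converges to a critical point of $W$.
\end{thm}

\section{Case of quadratic costs and of rotating costs}

Let first $F=A(x)z\cdot z+j(x,u)$, where $A$ is a symmetric matrix of class $C^1(\overline\Omega)$ and $j\in C^2(\overline\Omega\times\R)$. Then \eqref{F} holds. Let $A_1,A_2$ be the eigenvalues of $A(x_0)$, and let $e^{i\theta_1}$ be an eigenvector for $A_1$. At $x_0$, the integrand has a profile with $\psi=0$ and
$$\phi(\theta)=\frac{A_1+A_2}2+\frac{A_1-A_2}2\cos2(\theta-\theta_1),\qquad W(\theta)=\frac\pi4(A_1-A_2)\cos2(\theta-\theta_1).$$
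If $A_1\ne A_2$, Theorem \ref{law} shows that $\theta(r)$ converges to a point of $\theta_1+\frac\pi2\mathbb Z$. Since $r\theta'(r)\to0$, the tangent converges as well. This gives the following result.

\begin{thm}\label{axes}
Let $\Omega\subset\R^2$ be a bounded $C^2$ domain, let $0\le f\in L^\infty(\Omega)$, and let $F=A(x)z\cdot z+j(x,u)$ be as above. Let $x_0$ be an endpoint of a solution $\Sigma$ of \eqref{min} with more than one point. If $A(x_0)$ is not a multiple of the identity, then $\Sigma$ is a $C^1$ arc up to $x_0$, and its tangent at $x_0$ is an eigenvector of $A(x_0)$.
\end{thm}

We now let the principal axes turn with the size of the gradient. For $0<\kappa<1/2$ and $\eps>0$, put
\begin{equation}\label{example}
F(z)=|z|^2+\eps\re\big(z^2e^{-2i\Psi(z)}\big),\qquad\Psi(z)=\big(\log(e+|z|^2)\big)^\kappa.
\end{equation}
This function is real analytic. Since $|\nabla\Psi|\le C(1+|z|)^{-1}$ and $|D^2\Psi|\le C(1+|z|)^{-2}$, we have $|D^2F-2\,\mathrm{Id}|\le C\eps$. So $F$ satisfies \eqref{F} and is uniformly convex for small $\eps$. At every point it has the profile
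$$\phi(\theta)=1+\eps\cos2\theta,\qquad\psi(s)=\big(\log(e+e^{2s})\big)^\kappa.$$
Here we can take $\mu(s)=C(1+s)^{\kappa-1}$, which is square integrable because $\kappa<1/2$. We have $W(\theta)=\frac\pi2\eps\cos2\theta$ and $\psi(\frac12\log\frac1r)=(\log\frac1r)^\kappa+o(1)$.

It remains to check that minimizers are not points. Let $\eps<1$ and $f\not\equiv0$. Points have zero capacity, so they all have the same cost $\F_0>0$. Choose connected finite unions of polygonal arcs that converge to $\overline\Omega$ in the Hausdorff distance. By \v{S}ver\'ak's theorem, their states tend to zero in $H^1$. So one of these sets has cost less than $\F_0/2$, and for small $\lambda$ it does better than every point. Theorems \ref{tree} and \ref{law} now yield our last result.

\begin{thm}\label{spiral}
Let $0<\kappa<1/2$, and let $F$ be given by \eqref{example} with $\eps>0$ small, so that $F$ is real analytic and uniformly convex. Let $\Omega\subset\R^2$ be any bounded $C^2$ domain, and let $0\le f\in L^\infty(\Omega)$, $f\not\equiv0$. For all sufficiently small $\lambda>0$, every solution of \eqref{min} is a finite tree with at least two endpoints. At each endpoint there is an integer $n$ such that
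$$\theta(r)=\Big(\log\frac1r\Big)^\kappa+\frac{n\pi}2+o(1)\qquad\mbox{as }r\to0.$$
In particular, $\Sigma$ winds infinitely many times around each of its endpoints, has no tangent there, and has every half-line from the origin as a blow-up.
\end{thm}

By Theorem \ref{winding}, no integrand satisfying \eqref{F} produces such a spiral with an exponent $\kappa>1/2$.

\end{document}
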